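# The Cost of Decomposition in Two-stage Stochastic Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many rounds of access to the second stage are needed to find an $\epsilon$-stationary point of a sampled two-stage stochastic minimax problem. The first stage is known and weakly convex-strongly concave. The second stage is smooth and strongly convex-strongly concave, with normalized linear constraints. The condition number $\kappa$, the dimension and $1/\epsilon$ are large. Methods that access the second stage by solving it need order $\kappa^{3/2}\epsilon^{-2}$ rounds, even if they are randomized and every solve is exact. This covers the algorithm of Sun and Chen run with exact solves. Order $\kappa\epsilon^{-2}$ rounds suffice for a method that only evaluates gradients of the second-stage objective, and no combination of gradients and solves does better. Deterministic algorithms attain both orders. The proofs rest on a description of second-stage value functions in terms of cocoercivity.

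## 1 Introduction

We study the complexity of the sample average approximation (SAA) of a two-stage stochastic minimax problem,
$$
\min_{x\in X}\max_{y\in Y}\ \psi_N(x,y):=f(x)+\psi_1(x,y)-g(y)+\Phi_N(x,y),\tag{1.1}
$$
where $\Phi_N=\frac1N\sum_{i=1}^N\psi_2(\cdot,\cdot,\xi^i)$ and
$$
\psi_2(x,y,\xi^i):=\min_{x_2:\ T_ix+W_ix_2\le h_i}\ \ \max_{y_2:\ A_iy+B_iy_2\le c_i}F_2(x_2,y_2,\xi^i).\tag{1.2}
$$
The data satisfy the following conditions, stated in full in Assumption 2.1.

- $f$ and $g$ are convex, and $\psi_1$ is $L$-smooth, $\rho$-weakly convex in $x$ and $\sigma$-strongly concave in $y$.
- $F_2(\cdot,\cdot,\xi^i)$ is $L$-smooth and $\sigma$-strongly convex-strongly concave.

We put $\kappa=L/\sigma$ and write $\Delta$ for the initial optimality gap.

The model is due to Sun and Chen [12]. They showed that $\psi_2$ has a Lipschitz gradient, given by the second-stage multipliers. Extending Cohen and Teboulle [5], they proved convergence of an inexact parallel proximal gradient descent ascent (IPPGDA) algorithm. Each iteration solves the $N$ problems (1.2) and uses their multipliers to update $(x,y)$. The L-shaped method [16] for two-stage minimization has the same architecture. We ask how fast any method of this kind can be, and whether solving (1.2) is the best way to learn about the second stage.

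For single-stage nonconvex-strongly concave problems, Li et al. [8] and Zhang et al. [20] proved lower bounds of order $\sqrt\kappa L\Delta/\epsilon^2$. The method of Lin et al. [9] matches them up to logarithms; see also Wu et al. [18]. Zhou [21] and Peng et al. [10] obtained nearly tight finite-sum bounds. In particular, [10] shows that exact proximal responses, supplied in addition to gradients, do not improve the order. For bilevel problems, Chen et al. [4] proved lower bounds for gradient methods, and Kwon et al. [7] studied an oracle that supplies approximate lower-level solutions.

To our knowledge, no complexity lower bound is known for (1.1)–(1.2), and the results above do not determine one of the right order. Solving (1.2) can raise the smoothness constant from $L$ to order $\kappa L$. However, one cannot simply insert this constant into the bounds of [8, 19, 20]. Their instances rely on bilinear couplings, and second-stage value functions obey a cocoercivity inequality that bilinear functions violate.

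Our results are as follows.

- **Value functions.** The saddle operator of $\psi_2$ is $1/(\kappa L)$-cocoercive. Conversely, for $\kappa\ge16$, every function with a $128/(\kappa L)$-cocoercive saddle operator is a second-stage value function on any given compact set, up to explicit quadratic and linear terms.
- **Lower bounds.** Let $\kappa$, $\rho\Delta/\epsilon^2$, the dimension and the diameter bound be large. Every randomized method that accesses the second stage through exact solves needs $\Omega(\kappa^{3/2}\sqrt{\rho L}\,\Delta/\epsilon^2)$ rounds. If it may also evaluate $\nabla F_2$, it needs $\Omega(\kappa\rho\Delta/\epsilon^2)$ rounds.
- **Matching algorithms.** Both bounds are attained up to logarithms, the second without solving (1.2) at all.

For $\rho=L$, the optimal numbers of rounds, up to logarithms, are:

| Access to the second stage | Rounds |
|---|---|
| exact solves | $\kappa^{3/2}L\Delta/\epsilon^2$ |
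| gradients of $F_2$ | $\kappa L\Delta/\epsilon^2$ |
| both | $\kappa L\Delta/\epsilon^2$ |

Thus decomposition loses a factor of order $\sqrt\kappa$, although a complete solve is charged no more than one gradient. The factor grows to order $\kappa$ when $\rho=2\sigma$.

Section 2 sets up the oracle model, and Section 3 describes the value functions. Sections 4 and 5 prove the lower and upper bounds. Section 6 concludes, and the Appendix contains the argument that handles randomized algorithms.

**Notation.** Norms are Euclidean or spectral, $W^\dagger$ is the pseudoinverse of $W$, $\mathbf 1$ is the all-ones vector, and $u_+=\max\{u,0\}$. The indicator function of $X$ is $\iota_X$, and its normal cone is $\mathcal N_X$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $z=(x,y)$ and $Jz=(x,-y)$. For a function $V$ of a minimizing and a maximizing variable, $G_V:=J\nabla V$ is its *saddle operator*. Standard facts on monotone operators and Moreau envelopes are in [2].

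## 2 Assumptions, oracles and an example

Let
$$
\theta_N(x):=\max_{y\in Y}\{\psi_1(x,y)+\Phi_N(x,y)-g(y)\},\qquad \Psi_N:=f+\iota_X+\theta_N .
$$

**Assumption 2.1.** Let $0<2\sigma\le\rho\le L$ and $\Delta,D>0$.

(i) $X$ and $Y$ are convex, compact and contain the origin. The functions $f,g$ are finite and convex. The function $\psi_1$ is $L$-smooth, $\psi_1(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex, and $\psi_1(x,\cdot)$ is $\sigma$-strongly concave.

(ii) Each $F_2(\cdot,\cdot,\xi^i)$ is $L$-smooth and $\sigma$-strongly convex-strongly concave.

(iii) $W_i$ and $B_i$ have full row rank, $\|W_i^\dagger T_i\|\le1$ and $\|B_i^\dagger A_i\|\le1$.

(iv) $\Psi_N(0)-\min\Psi_N\le\Delta$. For $(x,y)\in X\times Y$, the vectors $x$, $y$ and both components of the saddle point of (1.2) have norm at most $D$.

These are quantitative versions of the hypotheses of [12], except that we take $f,g$ convex and place the nonconvexity and the strong concavity in $\psi_1$. The norm bounds in (iii) fix the relative scale of the two stages.

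Fix a scenario, and put $\mathsf T=\mathrm{diag}(T_i,A_i)$, $\mathsf W=\mathrm{diag}(W_i,B_i)$ and $\mathsf h=(h_i,c_i)$. By [12, Lemma 3.1(iii)], $\psi_2$ is convex-concave and continuously differentiable. Moreover, (1.2) has a unique saddle point $w=(x_2,y_2)$ and multiplier $\pi$, and
$$
G_{F_2}(w)+\mathsf W^\top\pi=0,\qquad 0\le\pi\perp \mathsf h-\mathsf Tz-\mathsf Ww\ge0,\qquad G_{\psi_2}(z)=\mathsf T^\top\pi.\tag{2.1}
$$
In particular,
$$
G_{\psi_2}(z)=-(\mathsf W^\dagger\mathsf T)^\top G_{F_2}(w).\tag{2.2}
$$

The convergence theorem of [12] concerns critical points of $\Psi_N$. We use the corresponding approximate notion.

**Definition 2.1.** A point $x\in X$ is *$\epsilon$-stationary* if $\partial\Psi_N(x)=\partial f(x)+\mathcal N_X(x)+\nabla\theta_N(x)$ contains a vector of norm at most $\epsilon$.

**Definition 2.2.** An algorithm knows the constants in Assumption 2.1 and all data except $F_2$. It learns about $F_2$ through two kinds of query.

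- A *solve query* specifies $i$ and $z\in X\times Y$. It returns $\psi_2(z,\xi^i)$ and the exact pair $(w,\pi)$ in (2.1).
- A *gradient query* specifies $i$ and $w=(x_2,y_2)$ with $\|x_2\|,\|y_2\|\le D$. It returns $F_2(w,\xi^i)$ and $\nabla F_2(w,\xi^i)$.

A *round* is a batch of simultaneous queries. The queries and the output are arbitrary measurable functions of the answers in earlier rounds and a random seed. A *decomposition method* is an algorithm that uses only solve queries.

Only rounds are counted, so computation with the known data is free. One iteration of IPPGDA with exact solves is one round of $N$ solve queries.

**Example 2.1.** Let $F_2=\frac\sigma2x_2^2+\frac L2x_2y_2-\frac\sigma2y_2^2$ on $\mathbb R^2$, with the single constraint $x_2\le x$. Then
$$
\psi_2=\tfrac12\left(\sigma+\tfrac{\kappa L}4\right)\min\{x,0\}^2 .
$$
The interaction between the players has amplified the curvature by a factor of order $\kappa$.

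## 3 Characterization of second-stage value functions

**Definition 3.1.** For $\ell>0$, let $\mathcal C_\ell$ be the class of differentiable functions $V(x,y)$ whose saddle operator is $1/\ell$-cocoercive, that is,
$$
\|G_V(z)-G_V(z')\|^2\le\ell\,\langle G_V(z)-G_V(z'),z-z'\rangle\quad\text{for all }z,z'.\tag{3.1}
$$

Such functions are convex-concave and $\ell$-smooth, and $\mathcal C_\ell$ is closed under averaging. We allow the variable $x$ to be absent.

**Lemma 3.1.** *$V\in\mathcal C_\ell$ if and only if $\tilde V:=V+\frac\ell2\|y\|^2$ is jointly convex and $\ell$-smooth. In that case $V-\frac\ell2\|x\|^2$ is jointly concave.*

*Proof.* Inequality (3.1) says that $G_V-\frac\ell2I$ is $\frac\ell2$-Lipschitz. Since $J(G_V-\frac\ell2I)=\nabla\tilde V-\frac\ell2I$, this holds exactly when $\nabla\tilde V$ is $1/\ell$-cocoercive. By the Baillon–Haddad theorem, that means $\tilde V$ is convex and $\ell$-smooth. Finally, $V-\frac\ell2\|x\|^2=\tilde V-\frac\ell2\|z\|^2$. $\square$

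The next argument is the usual one for dual operators of strongly monotone problems; compare [14].

**Proposition 3.1.** *Under Assumption 2.1(ii)–(iii), $\psi_2(\cdot,\cdot,\xi^i)\in\mathcal C_{\kappa L}$. If $F_2(\cdot,\cdot,\xi^i)$ is a function of $x_2$ plus a function of $y_2$, then $\psi_2(\cdot,\cdot,\xi^i)\in\mathcal C_L$.*

*Proof.* Let $(w,\pi)$ and $(w',\pi')$ solve (2.1) at $z$ and $z'$. Put $u=G_{F_2}(w)-G_{F_2}(w')$. Complementarity gives $\langle\pi-\pi',\mathsf T(z-z')+\mathsf W(w-w')\rangle\ge0$. Hence
$$
\langle G_{\psi_2}(z)-G_{\psi_2}(z'),z-z'\rangle\ge\langle u,w-w'\rangle\ge\sigma\|w-w'\|^2\ge\frac{\|u\|^2}{\kappa L}.
$$
By (2.2), $\|u\|\ge\|G_{\psi_2}(z)-G_{\psi_2}(z')\|$. In the separable case $G_{F_2}$ is the gradient of a convex $L$-smooth function, so $\langle u,w-w'\rangle\ge\|u\|^2/L$. $\square$

For the converse, assume $\kappa\ge16$. From here to the end of Section 4, fix
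$$
a:=L/8,\qquad \ell:=\frac{a^2}{2\sigma}=\frac{\kappa L}{128}.
$$

**Definition 3.2.** A *lift* of $V(x,y)$ is a $4a$-smooth function $\hat V(x,y,p,q)$ such that:

(i) $\hat V-\frac\sigma2\|q\|^2$ is convex in $(x,q)$, and $\hat V+\frac\sigma2\|p\|^2$ is concave in $(y,p)$;

(ii) for each $z$ there is a point $(p(z),q(z))$ at which $\nabla_{p,q}\hat V=0$, $\hat V=V(z)$ and $\nabla_z\hat V=\nabla V(z)$.

We construct lifts from the saddle version of the Moreau envelope; see, for example, [6].

**Lemma 3.2.** *Let $V\in\mathcal C_\ell$. There is an $a$-smooth function $e_V$ such that*
$$
\hat V(x,y,p,q):=e_V(x+p,y+q)-\tfrac a2\|p\|^2+\tfrac a2\|q\|^2
$$
*is a lift of $V$, with $(p(z),q(z))=G_V(z)/a$. If $V$ vanishes on an open set, so does $e_V$.*

*Proof.* Write $G=G_V$. The map $S=I+G/a$ is a bijection with nonexpansive inverse. Define
$$
e_V(S(z)):=V(z)+\tfrac1{2a}\langle JG(z),G(z)\rangle .\tag{3.2}
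$$
The last assertion of the lemma is then immediate. Since $G$ is Lipschitz,
$$
e_V(S(z'))-e_V(S(z))=\langle JG(z),S(z')-S(z)\rangle+O(\|z'-z\|^2).
$$
Therefore $\nabla e_V(S(z))=\nabla V(z)$. By (3.1),
$$
\langle G(z)-G(z'),S(z)-S(z')\rangle\ge\left(\tfrac1\ell+\tfrac1a\right)\|G(z)-G(z')\|^2 .
$$
So $e_V\in\mathcal C_\lambda$ with $\lambda=a\ell/(a+\ell)<a$, and $\hat V$ is $3a$-smooth.

By Lemma 3.1, $e_V(x+p,y+q)+\frac\lambda2\|y+q\|^2$ is convex, and $e_V(x+p,y+q)-\frac\lambda2\|x+p\|^2$ is concave. Since $a\le\ell$, we have $a-\lambda=a^2/(a+\ell)\ge\sigma$. This proves (i).

At $(p,q)=G(z)/a$, the argument of $e_V$ is $S(z)$. Property (ii) now follows from (3.2) and the formula for $\nabla e_V$. $\square$

**Proposition 3.2.** *Let $\hat V$ be a lift of $V$, and let $C(x)$ be $\sigma$-strongly convex and $\frac L2$-smooth. Put $U=V+C(x)-\frac\sigma2\|y\|^2$, and let $\mu\ge\max_{X\times Y}\|\nabla U\|$. Consider the second stage with variables $x_2=(u,q)$ and $y_2=(v,p)$, constraints $u\le x$ and $v\le y$, and objective*
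$$
F_2=\hat V(u,v,p,q)+C(u)-\tfrac\sigma2\|v\|^2-\mu\mathbf 1^\top u+\mu\mathbf 1^\top v .
$$
*It satisfies Assumption 2.1(ii)–(iii). For $z\in X\times Y$, its solution and value are*
$$
(u,v)=z,\quad(p,q)=(p(z),q(z)),\quad\pi=\mu\mathbf 1-G_U(z),\quad\psi_2=U(z)-\mu\mathbf 1^\top x+\mu\mathbf 1^\top y .\tag{3.3}
$$

*Proof.* The smoothness constant is at most $4a+L/2=L$. Strong convexity-concavity follows from Definition 3.2(i). The constraint matrices are $T_i=-I$, $A_i=-I$, $W_i=(I,0)$ and $B_i=(I,0)$, so Assumption 2.1(iii) holds. At the point (3.3), all constraints are active, $\pi\ge0$, and $G_{F_2}(w)+\mathsf W^\top\pi=0$. $\square$

**Remark 3.1.** Taking $C=\frac\sigma2\|x\|^2$ and the lift of Lemma 3.2 gives the converse announced in the introduction. The matrices $(I,0)$ are also those used in the experiments of [12].

## 4 Lower bounds on the number of rounds

In this section, $\kappa$ and $\rho\Delta/\epsilon^2$ exceed a sufficiently large absolute constant.

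We make two normalizations. Replacing $\rho$ by $\min\{\rho,L/4\}$ shrinks the problem class and changes the claimed bounds by constant factors, so we assume $\rho\le L/4$. Multiplying lengths by $\tau$ and function values by $\tau^2$ preserves $L$, $\sigma$, $\rho$, $\Delta/\epsilon^2$ and $D/\epsilon$. We may therefore assume
$$
\epsilon=\gamma/4,\qquad\text{where }\gamma:=\rho/104 .
$$

The hard instances alternate nonconvex gates, in the manner of Carmon et al. [3], with long quadratic blocks that an algorithm must traverse one coordinate at a time. This layout comes from [8, 20]. Long paths play a similar role in decentralized optimization [13].

### 4.1 Two relays

We write $s_{\rm in}$ and $s_{\rm out}$ for the first and last coordinates of a vector $s$.

**Definition 4.1.** A *relay* is a quadratic form $\Lambda(s,t)$, concave in $t$, such that
$$
\max_t\{\Lambda(s,t)-\sigma\|t\|^2\}=\tfrac12s^\top Qs ,
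$$
where the symmetric matrix $Q$ has two properties:

- it has an eigenvector $\nu$ with $\nu_{\rm in}=\nu_{\rm out}=1$, $\|\nu\|^2\le3$ and eigenvalue $\lambda_0\in[0,\gamma/120]$;
- $Q\succeq\rho I$ on $\nu^\perp$.

A relay ties $s_{\rm out}$ to $s_{\rm in}$ while hardly resisting their common motion.

The first relay is the main construction. It belongs to $\mathcal C_\ell$, yet has length of order $\ell/\sqrt{\rho\sigma}$. It is motivated by the fact that operators whose spectrum fills a disc admit no acceleration [1].

Let $m=\lfloor\ell/(12\sqrt{\rho\sigma})\rfloor$. For $s\in\mathbb R^{m+2}$ put
$$
\tilde s=(s_1/\sqrt m,\ s_2,\dots,s_{m+1},\ s_{m+2}/\sqrt m),\qquad (Ks)_j=\tfrac13(\tilde s_{j+1}-\tilde s_j),\quad 1\le j\le m+1 .
$$
Since $\|K\|\le2/3$, the tridiagonal matrix $I-KK^\top$ is positive definite. Let $M_0$ be its lower bidiagonal Cholesky factor, and let $M=(0,M_0)$ be $M_0$ with a zero column prepended. The rows of $(K,M)$ are orthonormal, and $(Ks+Mt)_j$ involves only $s_j,s_{j+1},t_j,t_{j+1}$.

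**Lemma 4.1.** *$\Lambda_{\rm I}(s,t):=\frac\ell2\|Ks+Mt\|^2-\frac\ell2\|t\|^2$ is a relay.*

*Proof.* Concavity in $t$ follows from $\|M\|\le1$. Maximizing over $t$, and using the Woodbury identity and $MM^\top=I-KK^\top$, we get
$$
Q=\ell K^\top\left(I-\tfrac{\ell}{\ell+2\sigma}MM^\top\right)^{-1}K=\ell(\ell+2\sigma)K^\top(2\sigma I+\ell KK^\top)^{-1}K .
$$
The vector $\nu=(1,m^{-1/2},\dots,m^{-1/2},1)$ satisfies $K\nu=0$ and $\|\nu\|^2=3$.

By Cauchy–Schwarz, $(\tilde s_j-\tilde s_1)^2\le9(m+1)\|Ks\|^2$ for every $j$. Hence, for $s\perp\nu$,
$$
\|s\|^2\le\|s-s_1\nu\|^2=\sum_{j=2}^{m+1}(\tilde s_j-\tilde s_1)^2+m(\tilde s_{m+2}-\tilde s_1)^2\le36m^2\|Ks\|^2 .
$$
So the singular values $\varsigma$ of $K$ on $\nu^\perp$ are at least $1/(6m)$. The corresponding eigenvalues of $Q$ are
$$
\frac{\ell(\ell+2\sigma)\varsigma^2}{2\sigma+\ell\varsigma^2}\ge\min\left\{\frac{\ell^2}{144\sigma m^2},\frac\ell2\right\}\ge\rho .\qquad\square
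$$

The second relay adapts the dual path of [8]. For this relay, put
$$
m=\lfloor10^{-7}\kappa\rfloor,\qquad\alpha=10^{-4}\sigma,\qquad b=\sqrt{2\rho\sigma m},\qquad\chi(u,v)=\tfrac\alpha2u^2+buv-\tfrac\alpha2v^2 .
$$
Since $(\alpha^2+b^2)/\alpha\le\ell$, we have $\chi\in\mathcal C_\ell$.

**Lemma 4.2.** *On $\mathbb R^2\times\mathbb R^m$, the form*
$$
\Lambda_{\rm II}(s,t):=\chi(s_1,t_1)-\frac\ell4\sum_{j=1}^{m-1}(t_{j+1}-t_j)^2+\chi(s_2,-t_m)
$$
*is a relay.*

*Proof.* The form is invariant under $(s_1,s_2,t_j)\mapsto(s_2,s_1,-t_{m+1-j})$. Hence $\nu=(1,1)$ and $(1,-1)$ are eigenvectors of $Q$. Taking $t=0$ shows $Q\succeq0$.

Since $\sum_j(t_{j+1}-t_j)^2\ge(t_1-t_m)^2/m$,
$$
\lambda_0\le\alpha+\max_u\left\{bu-\frac{\ell u^2}{4m}\right\}=\alpha+\frac{2\rho\sigma m^2}{\ell}\le(5\cdot10^{-5}+256\cdot10^{-14})\rho\le\frac\gamma{120}.
$$
For $s=(1,-1)$, restricting $t$ to constant vectors shows that the other eigenvalue is at least $b^2/(\sigma m+\alpha)\ge\rho$. $\square$

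### 4.2 The hard instances

We build one instance from each relay. With $m$ the parameter of that relay, set
$$
n=\left\lfloor\frac\Delta{7\gamma}\right\rfloor,\qquad\bar n=n(m+2),\qquad R=1680\sqrt n,\qquad\eta=\frac{\gamma}{8\kappa^2\ell\bar nR}<1 .
$$
Let $x,y,p,q\in\mathbb R^d$, with $d$ chosen in the Appendix. In each of these spaces we use coordinates along an orthonormal family of *hidden vectors*. The hidden coordinates of $x$ and $y$ are grouped as $s^1,\dots,s^n$ and $t^1,\dots,t^n$, one pair $(s^r,t^r)$ for each copy of the relay.

**Gates.** Define piecewise quadratic functions by
$$
\omega_1'(u)=4\left(\tfrac12-|u-\tfrac32|\right)_+,\qquad\omega_2'(v)=\big(1-\mathrm{dist}(v,[-2,3])\big)_+,\qquad\omega_3'(v)=-\min\{1,(-v-1)_+\},
$$
with $\omega_1(-\infty)=\omega_2(-\infty)=\omega_3(+\infty)=0$. Then $0\le\omega_1\le1$ and $0\le\omega_2\le6$. The function $\phi(u,v)=\omega_3(v)-\omega_1(u)\omega_2(v)$ is $26$-smooth, vanishes on $[-1,1]^2$, and satisfies
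$$
\begin{gathered}\phi\ge-6,\qquad-12\le\partial_1\phi\le0,\qquad-2\le\partial_2\phi\le0,\\ \partial_2\phi(u,v)\le-1\quad\text{if }u\ge2\text{ and }v\le3 .\end{gathered}\tag{4.1}
$$
With the convention $s^0_{\rm out}=2$, put
$$
H(x)=\gamma\sum_{r=1}^n\phi(s^{r-1}_{\rm out},s^r_{\rm in}).
$$
The summands involve disjoint coordinates. So $H$ is $\frac\rho4$-smooth and $\|\nabla H\|\le13\gamma\sqrt n$.

Following Woodworth and Srebro [17], we flatten each relay term near the origin. Let $\varphi_\eta(u)=\frac12(|u|-\eta)_+^2$.

**Instance I.** Put
$$
V(x,y)=\ell\sum_{r=1}^n\sum_{j=1}^{m+1}\varphi_\eta\big((Ks^r+Mt^r)_j\big)-\frac\ell2\|y\|^2 .
$$
The linear forms inside $\varphi_\eta$ are orthonormal, so $V\in\mathcal C_\ell$ by Lemma 3.1. Let $\hat V$ be the lift given by Lemma 3.2.

**Instance II.** Put
$$
\chi_\eta(u,v)=\min_{|u'|\le\eta}\max_{|v'|\le\eta}\chi(u+u',v+v').
$$
This function vanishes on $[-\eta,\eta]^2$. Let $o(z)$ be the unique saddle point $(u',v')$ at $z=(u,v)$. Two applications of Danskin's theorem give $G_{\chi_\eta}(z)=G_\chi(z+o(z))$. The negative of this vector is normal to the box at $o(z)$, so
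$$
\langle G_{\chi_\eta}(z)-G_{\chi_\eta}(z'),o(z)-o(z')\rangle\le0 .
$$
Together with (3.1) for $\chi$, this shows $\chi_\eta\in\mathcal C_\ell$. Now put
$$
V(x,y)=\sum_{r=1}^n\left[\chi_\eta(s^r_1,t^r_1)-\ell\sum_{j=1}^{m-1}\varphi_\eta\left(\frac{t^r_{j+1}-t^r_j}{\sqrt2}\right)+\chi_\eta(s^r_2,-t^r_m)\right].
$$

Write this as $\sum_jV_j(z_j)$, where each $V_j\in\mathcal C_\ell$ depends on a pair $z_j$ of hidden coordinates. We lift the terms separately. Give each term its own pair $w_j$ of hidden coordinates of $(p,q)$, taking a coordinate of $p$ for each $x$-coordinate in $z_j$ and one of $q$ for each $y$-coordinate. Set
$$
\hat V=\sum_je_{V_j}(z_j+w_j)-\tfrac a2\|p\|^2+\tfrac a2\|q\|^2 .
$$
Each coordinate of $z$ occurs in at most two terms. Hence the linear map $(z,p,q)\mapsto(z_j+w_j)_j$ has squared norm at most $3$, and $\hat V$ is $4a$-smooth. Lemma 3.2, applied term by term, shows that $\hat V$ is a lift. At $(p(z),q(z))$ we have $w_j=G_{V_j}(z_j)/a$, and the remaining components are zero.

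**The two-stage problem.** In both cases, let $V^0$ be the quadratic form obtained from $V$ by setting $\eta=0$. Both $V$ and $V^0$ are concave in $y$ and $2\ell$-smooth, with zero gradient at the origin. Moreover,
$$
\|\nabla V-\nabla V^0\|\le2\ell\eta\bar n,\qquad\|(p(z),q(z))\|\le\kappa\|z\|/8 .\tag{4.2}
$$

Let $X$ and $Y$ be the balls about the origin of radii $R$ and $\kappa^2R$. Every scenario has the second stage of Proposition 3.2, with
$$
C=H+\tfrac\rho2\|x\|^2,\qquad\mu=2(2\ell+L)\kappa^2R+13\gamma\sqrt n .
$$
The first stage is
$$
f=\mu\mathbf 1^\top x,\qquad g=\mu\mathbf 1^\top y,\qquad\psi_1=-\tfrac\rho2\|x\|^2-\tfrac\sigma2\|y\|^2 .
$$
All data are semialgebraic, and only $F_2$ depends on the hidden vectors. By (3.3),
$$
\psi_N(x,y)=H(x)+V(x,y)-\sigma\|y\|^2\quad\text{on }X\times Y .
$$

**Lemma 4.3.** *If $D\ge\kappa^3R$, both instances satisfy Assumption 2.1. Each of their $\epsilon$-stationary points has $s^n_{\rm out}\ge2$.*

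*Proof.* The function $C$ is $\frac34\rho$-strongly convex and $\frac54\rho$-smooth, so Proposition 3.2 applies. This gives parts (i)–(iii) of Assumption 2.1. The norm bounds in (iv) follow from (3.3) and (4.2).

For $x\in X$, the unconstrained maximizer of $V(x,\cdot)-\sigma\|\cdot\|^2$ has norm at most $\ell R/\sigma$, so it lies in $Y$. Thus $\Psi_N=\Theta+\iota_X$, where $\Theta=H+\max_{y\in\mathbb R^d}\{V-\sigma\|y\|^2\}$. Replacing $V$ by $V^0$ gives
$$
\Theta^0(x)=H(x)+\tfrac12\sum_{r=1}^n(s^r)^\top Qs^r .
$$
By (4.2) and strong concavity, the two maximizers differ by at most $\ell\eta\bar n/\sigma$. Danskin's theorem then yields
$$
\|\nabla\Theta-\nabla\Theta^0\|\le2\ell\eta\bar n(1+\ell/\sigma)\le\frac\gamma{4R}.\tag{4.3}
$$
Since $\Theta^0(0)\le0$ and $\Theta^0\ge-6\gamma n$, we get $\Psi_N(0)-\min\Psi_N\le6\gamma n+\gamma/4\le\Delta$.

Now let $x$ be $\epsilon$-stationary. By (4.3), there is $\lambda\ge0$, equal to zero unless $\|x\|=R$, such that
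$$
\|\nabla\Theta^0(x)+\lambda x\|\le\gamma/2 .\tag{4.4}
$$
If $\|x\|=R$, take the inner product with $x$ and use $Q\succeq0$. This gives $\lambda R\le\gamma/2+13\gamma\sqrt n$. In either case $\lambda\le\gamma/120$.

Suppose $s^n_{\rm out}<2$, and let $r\ge1$ be the first index with $s^r_{\rm out}<2$. The $r$th block of the vector in (4.4) is
$$
\zeta=(Q+\lambda I)s^r+\gamma\beta,\qquad\beta=\big(\partial_2\phi(s^{r-1}_{\rm out},s^r_{\rm in}),\,0,\dots,0,\,\partial_1\phi(s^r_{\rm out},s^{r+1}_{\rm in})\big),
$$
where $\beta_{\rm out}=0$ if $r=n$. By (4.1), $\|\beta\|\le13$.

Write $s^r=c\nu+s^\perp$ with $s^\perp\perp\nu$. Projecting $\zeta$ onto $\nu^\perp$ gives $\rho\|s^\perp\|\le14\gamma$, so $\|s^\perp\|\le1/2$. Consequently $c<5/2$ and $s^r_{\rm in}<3$.

Since $s^{r-1}_{\rm out}\ge2$, (4.1) gives $\beta_{\rm in}\le-1$ and $\beta_{\rm out}\le0$. Therefore
$$
\langle\zeta,\nu\rangle\le(\lambda_0+\lambda)c\|\nu\|^2-\gamma\le\frac\gamma{60}\cdot\frac{15}2-\gamma=-\frac78\gamma .
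$$
But (4.4) gives $|\langle\zeta,\nu\rangle|\le\frac{\sqrt3}2\gamma<\frac78\gamma$, a contradiction. $\square$

### 4.3 The lower bounds

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N,P\ge1$, $2\sigma\le\rho\le L$, and*
$$
\kappa\ge C_0,\qquad\rho\Delta/\epsilon^2\ge C_0,\qquad D\ge C_0\kappa^3\sqrt{\Delta/\rho}.
$$
*Consider a randomized algorithm that makes at most $P$ queries per round and either*

*(i) uses only solve queries, and at most $c_0\kappa^{3/2}\sqrt{\rho L}\,\Delta/\epsilon^2$ rounds; or*

*(ii) uses solve and gradient queries, and at most $c_0\kappa\rho\Delta/\epsilon^2$ rounds.*

*Then there is a semialgebraic instance with $N$ scenarios, satisfying Assumption 2.1, on which the output is $\epsilon$-stationary with probability at most $1/10$. Its dimension is polynomial in $P$, $\kappa$ and $\rho D/\epsilon$.*

*Proof.* Use Instance I in case (i) and Instance II in case (ii). The condition on $D$ implies $D\ge\kappa^3R$.

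The number $n$ has order $\rho\Delta/\epsilon^2$. The parameter $m$ has order $\kappa L/\sqrt{\rho\sigma}$ in Instance I and order $\kappa$ in Instance II. For small $c_0$, the algorithm therefore uses fewer than $\bar n$ rounds.

Choose the hidden vectors at random. By Lemma 7.1 in the Appendix, the output is a point of $X$ with $s^n_{\rm out}\ge2$ with probability at most $1/10$. By averaging, the same holds for some fixed choice of the hidden vectors. Lemma 4.3 completes the proof. $\square$

**Remark 4.1.** Exact solutions pass every tolerance test in IPPGDA. Hence no rule for its step sizes or tolerances, and no added momentum, yields an iteration bound of smaller order than (i) that is valid for all admissible second-stage solutions.

**Remark 4.2.** Part (i) remains true if a solve query also reveals $F_2$ on a small ball about the saddle point; see Remark 7.1. Thus second-order sensitivity information at the solution does not help.

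Lemma 3.2 explains why gradient queries are more useful on Instance I. A solve query evaluates $G_V$, which permits an explicit step on $V$. A gradient query away from the solution evaluates $\nabla e_V$, and hence the resolvent $(I+G_V/a)^{-1}$, which is an implicit step.

## 5 Algorithms that attain the lower bounds

The algorithms combine known tools, in the spirit of [9], and show that Theorem 4.1 is sharp up to logarithms. Throughout this section Assumption 2.1 holds, and
$$
\mathcal L:=\log(2+\kappa+LD/\epsilon),\qquad\delta:=\frac\epsilon{16\kappa^4}.
$$

By Proposition 3.1, $\psi_1+\Phi_N$ is $2\kappa L$-smooth. The maximizer defining $\theta_N$ is therefore $2\kappa^2$-Lipschitz, and $\theta_N$ is $6\kappa^3L$-smooth. Also, $\theta_N+\frac\rho2\|\cdot\|^2$ is convex, as a maximum of convex functions.

### 5.1 The outer iteration

**Algorithm 1.** Set $x^0=0$. For $k=0,1,\dots$:

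1. Denote by $\bar z=(\bar x,\bar y)$ the saddle point of $\psi_N+\rho\|x-x^k\|^2$ on $X\times Y$. Find $v^k$ with $\|v^k-\nabla\theta_N(\bar x)\|\le\delta$.
2. Set $x^{k+1}=\arg\min_{x\in X}\{f(x)+\langle v^k,x\rangle+\rho\|x-x^k\|^2\}$.
3. If $2\rho\|x^{k+1}-x^k\|\le3\epsilon/4$, return $x^{k+1}$.

By Danskin's theorem, $\nabla\theta_N(\bar x)=\nabla_x(\psi_1+\Phi_N)(\bar z)$.

**Lemma 5.1.** *Algorithm 1 returns an $\epsilon$-stationary point within $1+9\rho\Delta/\epsilon^2$ iterations.*

*Proof.* The point $\bar x$ solves the problem in step 2 with $\nabla\theta_N(\bar x)$ in place of $v^k$. Hence $\|x^{k+1}-\bar x\|\le\delta/(2\rho)$, and
$$
\|\nabla\theta_N(x^{k+1})-v^k\|\le(1+3\kappa^4)\delta\le\epsilon/4 .
$$
The vector $2\rho(x^k-x^{k+1})+\nabla\theta_N(x^{k+1})-v^k$ belongs to $\partial\Psi_N(x^{k+1})$. So the returned point is $\epsilon$-stationary.

If the algorithm does not stop, then $r:=\|x^{k+1}-x^k\|>3\epsilon/(8\rho)$. Weak convexity gives
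$$
\Psi_N(x^k)-\Psi_N(x^{k+1})\ge\tfrac32\rho r^2-\tfrac\epsilon4r\ge\tfrac56\rho r^2\ge\frac{\epsilon^2}{9\rho}.\qquad\square
$$

### 5.2 Step 1 with solve queries

**Lemma 5.2.** *Suppose $\Phi_N\in\mathcal C_{\ell_*}$ with $L\le\ell_*\le\kappa L$. Then step 1 can be carried out in $O(\ell_*\mathcal L^2/\sqrt{\rho\sigma})$ rounds of $N$ solve queries.*

*Proof.* For a vector $t$, let $z(t)=(x(t),y(t))$ be the saddle point on $X\times Y$ of
$$
\psi_N(x,y)+\rho\|x-x^k\|^2-\tfrac\rho2\|y-t\|^2 .
$$
It solves $0\in\mathcal A_t(z)+G_{\Phi_N}(z)$, where $\mathcal A_t$ is a known maximal monotone operator that is $\rho$-strongly monotone. Since $z(\bar y)=\bar z$, strong monotonicity gives $\|z(t)-\bar z\|\le\|t-\bar y\|$.

By (3.1), $I-G_{\Phi_N}/\ell_*$ is nonexpansive. Therefore
$$
z\mapsto(I+\mathcal A_t/\ell_*)^{-1}\big(z-G_{\Phi_N}(z)/\ell_*\big)
$$
is a contraction of $X\times Y$ with factor $(1+\rho/\ell_*)^{-1}$. Each application takes one round. So $O(\ell_*\mathcal L/\rho)$ rounds compute $z(t)$ to accuracy $\delta':=\delta/(100\kappa^{5/2}L)$.

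The function $y\mapsto\iota_Y(y)-\min_{x\in X}\{\psi_N+\rho\|x-x^k\|^2\}$ is $\sigma$-strongly convex, with minimizer $\bar y$. Its Moreau envelope with parameter $1/\rho$ has the same minimizer, is $\rho$-smooth and $\frac\sigma2$-strongly convex, and has gradient $\rho(t-y(t))$.

Apply Nesterov's method to this envelope from $t_0=0$, with gradient errors at most $\rho\delta'$, and put $\beta=\sqrt{\sigma/(2\rho)}$. By [11, Proposition 4], the optimality gap $E_j$ at the $j$th iterate satisfies
$$
\sqrt{E_j}\le(1-\beta)^{j/2}\sqrt{2E_0}+\frac{2\rho\delta'}{\sqrt\sigma}\sum_{i=1}^j(1-\beta)^{(j-i)/2}.
$$
Since $2E_0\le\rho D^2$ and $E_j\ge\frac\sigma4\|t_j-\bar y\|^2$, we obtain
$$
\|t_j-\bar y\|\le2\sqrt\kappa\,e^{-\beta j/2}D+12\kappa^{3/2}\delta' .
$$
After $j=O(\mathcal L/\beta)$ steps, the computed approximation of $z(t_j)$ is within $\delta/(2\kappa L)$ of $\bar z$. Take $v^k$ to be $\nabla_x(\psi_1+\Phi_N)$ at that point. $\square$

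### 5.3 Step 1 with gradient queries

**Lemma 5.3.** *Step 1 can be carried out in $O(\kappa\mathcal L)$ rounds of $N$ gradient queries.*

*Proof.* We work with $\zeta=(z,w^1,\dots,w^N)$ in the Euclidean space with norm $\|\zeta\|^2=\|z\|^2+\frac1N\sum_i\|w^i\|^2$. Let $\mathcal Z$ be the convex set defined by $z\in X\times Y$, the constraints in (1.2), and $\|x_2^i\|,\|y_2^i\|\le D$. Its diameter is at most $4D$. Put
$$
\mathcal A=\partial\big(f(x)+g(y)+\iota_{\mathcal Z}\big),\qquad\mathcal M(\zeta)=\Big(G_{\psi_1}(z)+(2\rho(x-x^k),0),\ \big(G_{F_2(\cdot,\xi^i)}(w^i)\big)_{i=1}^N\Big).
$$
The operator $\mathcal A$ is known. The operator $\mathcal M$ is $\sigma$-strongly monotone and $3L$-Lipschitz, and one round evaluates it at a point of $\mathcal Z$.

Let $\bar\zeta$ consist of $\bar z$ and the second-stage saddle points at $\bar z$, and let $\pi^i$ be their multipliers. The vector $\big(\frac1N\sum_i\mathsf T_i^\top\pi^i,(\mathsf W_i^\top\pi^i)_i\big)$ is normal to $\mathcal Z$ at $\bar\zeta$. So (2.1) and the optimality conditions for $\bar z$ give $0\in(\mathcal A+\mathcal M)(\bar\zeta)$.

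Run Tseng's method [15] from any point of $\mathcal Z$, with step $\tau=1/(6L)$:
$$
\tilde\zeta=(I+\tau\mathcal A)^{-1}(\zeta-\tau\mathcal M\zeta),\qquad\zeta'=\tilde\zeta-\tau(\mathcal M\tilde\zeta-\mathcal M\zeta),\qquad\zeta^+=\mathrm{proj}_{\mathcal Z}\,\zeta' .
$$
We have $(\zeta-\zeta')/\tau\in(\mathcal A+\mathcal M)(\tilde\zeta)$ and $\|\zeta'-\tilde\zeta\|\le\frac12\|\zeta-\tilde\zeta\|$. Hence
$$
\begin{aligned}
\|\zeta^+-\bar\zeta\|^2&\le\|\zeta-\bar\zeta\|^2-\|\zeta-\tilde\zeta\|^2+\|\zeta'-\tilde\zeta\|^2-2\langle\zeta-\zeta',\tilde\zeta-\bar\zeta\rangle\\
&\le\|\zeta-\bar\zeta\|^2-\tfrac34\|\zeta-\tilde\zeta\|^2-\tfrac1{3\kappa}\|\tilde\zeta-\bar\zeta\|^2\le\left(1-\tfrac1{6\kappa}\right)\|\zeta-\bar\zeta\|^2 .
\end{aligned}
$$
After $O(\kappa\mathcal L)$ rounds, $\|\zeta-\bar\zeta\|\le\delta/(2L)$. By (2.2) and Assumption 2.1(iii), we may then take
$$
v^k=\nabla_x\psi_1(z)-\frac1N\sum_{i=1}^N(W_i^\dagger T_i)^\top\nabla_{x_2}F_2(w^i,\xi^i).\qquad\square
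$$

**Theorem 5.1.** *Suppose that Assumption 2.1 holds and $\epsilon^2\le\rho\Delta$. A deterministic algorithm with $N$ queries per round finds an $\epsilon$-stationary point using*

*(i) $O(\kappa^{3/2}\sqrt{\rho L}\,\Delta\mathcal L^2/\epsilon^2)$ rounds of solve queries; or*

*(ii) $O(\kappa\rho\Delta\mathcal L/\epsilon^2)$ rounds of gradient queries.*

*If every $F_2(\cdot,\cdot,\xi^i)$ is a function of $x_2$ plus a function of $y_2$, then $\kappa^{3/2}$ in (i) can be replaced by $\kappa^{1/2}$.*

*Proof.* Combine Lemmas 5.1–5.3. By Proposition 3.1, Lemma 5.2 applies with $\ell_*=\kappa L$, and with $\ell_*=L$ in the separable case. $\square$

**Remark 5.1.** The last assertion shows that the exponent $3/2$ is caused by the interaction of the two players in the second stage.

## 6 Conclusion

Under Assumption 2.1 and in the parameter range of Theorem 4.1, the optimal number of rounds for decomposition methods is $\kappa^{3/2}\sqrt{\rho L}\,\Delta/\epsilon^2$, up to logarithms. This is the limit for any acceleration of IPPGDA that keeps its way of accessing the second stage. Evaluating $\nabla F_2$ at points that do not solve the second stage saves a further factor $\sqrt{\kappa L/\rho}$, and no more.

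These statements count rounds in high dimension. They do not compare running times, since the method of Lemma 5.3 solves convex programs over the known constraints of all scenarios. They also concern stationarity of $\Psi_N$, and we make no claim for criteria based only on a KKT residual. We leave open the removal of the logarithms.

## 7 Appendix: one level per round

We use the random rotation argument of [3, 17], in the notation of Section 4.2.

Arrange the hidden coordinates of each relay copy in $m+2$ consecutive *levels*.

- In Instance I, the levels are $(s_1,t_1),\dots,(s_{m+2},t_{m+2})$.
- In Instance II, they are $s_1,t_1,\dots,t_m,s_2$.

Concatenating the copies gives levels $1,\dots,\bar n$, with $s^n_{\rm out}$ in the last one.

Number the gates and the flattened relay terms $0,\dots,\bar n-1$, so that term $j$ involves only levels $j$ and $j+1$. Level $0$ is empty, and term $0$ is the first gate. In Instance II, assign the auxiliary pair of term $j$ to level $j+1$. Each level then contains at most three hidden vectors.

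**Lemma 7.1.** *Let $D\ge\kappa^3R$ and $d\ge3\bar n+480P\bar n^2D^2/\eta^2$. Choose the families of hidden vectors independently and uniformly. Suppose an algorithm uses fewer than $\bar n$ rounds of at most $P$ queries each, and uses only solve queries in the case of Instance I. Then its output is a point of $X$ with $s^n_{\rm out}\ge2$ with probability at most $1/10$.*

*Proof.* Let $\mathcal I_j$ be the instance constructed from the terms $0,\dots,j$ alone, keeping all multiples of squared norms and all linear terms. Proposition 3.2 applies to it with the same $\mu$. It depends only on the hidden vectors of levels at most $j+1$.

Call a query *$j$-blind* if all its hidden coordinates in levels above $j$ have absolute value at most $\eta/4$. Near such a query, every term numbered above $j$ vanishes.

A $j$-blind query receives the same answer from the true instance and from $\mathcal I_j$. For solve queries, this holds because the answer (3.3) is determined by $z$ and by the values and gradients of the terms at $z$. For gradient queries in Instance II, the argument of each lifted term numbered above $j$ lies in $[-\eta/2,\eta/2]^2$. By Lemma 3.2, that lifted term vanishes on a neighborhood of this square.

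Now run the algorithm against a surrogate oracle that answers round $j+1$ using $\mathcal I_j$. We may assume that the output lies in $X$, and we treat it as a query in round $\bar n$. In this run, the queries of round $j+1$ are functions of the seed and the hidden vectors of levels at most $j$.

Condition on the seed and on those vectors. Every later hidden vector is then uniform on the unit sphere of a subspace of dimension at least $d-3\bar n$. By Chebyshev's inequality, the corresponding coordinate of a query in round $j+1$ exceeds $\eta/4$ in absolute value with probability at most
$$
\frac{16D^2}{\eta^2(d-3\bar n)} .
$$
There are at most $3P\bar n^2$ pairs consisting of a query and a hidden vector. So, with probability at least $9/10$, all queries of round $j+1$ are $j$-blind, for every $j$.

On this event, induction on the rounds shows that the true run and the surrogate run coincide. The output is then $(\bar n-1)$-blind, so $|s^n_{\rm out}|\le\eta/4<2$. $\square$

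**Remark 7.1.** In Instance I, let $z$ be $j$-blind. Then $V$ and $H$ agree with their counterparts in $\mathcal I_j$ on the open ball of radius $\eta/2$ about $z$. Since $S^{-1}$ is nonexpansive, (3.2) shows that the two envelopes agree on the open ball of radius $\eta/2$ about $S(z)$. The two second-stage objectives therefore agree on the ball of radius $\eta/4$ about the saddle point. Lemma 7.1 thus remains valid if a solve query also returns the restriction of $F_2$ to that ball.
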